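# Separating Metric Distortion and Fairness over Many Elections

Claude

*Autonomous unpublished manuscript*

**Abstract.** In metric social choice, the *distortion* of a rule measures how well it approximates the least total cost. Its *fairness ratio* measures how well it approximates the least sum of the $k$ largest costs, for all $k$ at once. Goel, Hulett and Krishnaswamy showed that the two differ by at most 2. In a single election, the best deterministic rules pay none of this gap, since both optima equal 3. We ask what happens when the same $N$ agents vote in arbitrarily many elections, each with its own unknown metric, and their costs add up. The optimal distortion is still 3, but the optimal deterministic fairness ratio is $5-\Theta(1/N)$. This holds even for yes/no elections on the line, and for rules that see all ballots in advance. More finely, if $k\to\infty$ and $k\le 5N/6$, the best deterministic approximation to the sum of the $k$ largest costs is $5-2k/N-o(1)$, and running Plurality Veto in each election attains it. For larger $k$ this formula is correct to within $0.01$. For yes/no elections we find the exact limit in every regime of $k$. Finally, even when all elections share one metric, no deterministic rule has fairness ratio below $3+1/30$.

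## 1 Introduction

A social choice rule sees how agents rank the alternatives, but not how strongly they feel. The metric distortion framework [3] measures the resulting loss. Agents and alternatives are points of an unknown metric space, and costs are distances. The distortion of a rule is the worst-case ratio between the total cost of its choice and the least possible total cost.

A small total can hide large costs for a few agents. The fairness ratio [10] therefore asks for a guarantee on the sum of the $k$ largest costs, for every $k$. Goel, Hulett and Krishnaswamy [9] proved that it exceeds the distortion by at most 2, both for single winners and for sets of winners with additive costs. Particular alternatives do suffer this gap, but optimal single-winner rules do not: a deterministic rule can have fairness ratio 3 [8], which is also the best possible distortion [3].

There is, however, a structural difference between the two measures, which [9] points out in its treatment of sets. Total cost is additive over decisions. The sum of the $k$ largest costs is not, because different decisions burden different agents. In [9] this is an obstacle to a proof. Is it also an obstacle to fairness? Suppose that one electorate fills many offices or votes on many referenda. Choosing each winner with distortion 3 gives distortion 3 overall. Can the winners be chosen so that the accumulated costs also have fairness ratio 3?

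One might expect many decisions to help, since a rule can compensate the losers of one election in another. We show instead that every deterministic rule must asymptotically pay the entire gap of 2.

### 1.1 Our Results

There are $N$ agents and an unrestricted number of elections. An agent's cost is the sum of her distances to the winners. Rules are deterministic, and may use the ballots of all elections to decide each one. All proofs are in the appendix.

#### Distortion and Fairness with Separate Metrics

We first let each election have its own metric.

**Result 1 (Theorems 1 and 2).** *The optimal fairness ratio is $5-\Theta(1/N)$, whereas distortion 3 is attainable. The lower bound needs only two alternatives per election and line metrics.*

The difficulty does not come from serving all $k$ at once. A rule designed for $k=1$ achieves ratio 3, as does a rule designed for $k=N$. A rule designed for a single intermediate $k$ generally cannot.

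**Result 2 (Theorems 1 and 3).** *As $k\to\infty$ with $k\le 5N/6$, the best ratio for the sum of the $k$ largest costs is $5-2k/N-o(1)$, even for rules that know $k$. For larger $k$ the formula is correct to within $0.01$. Running Plurality Veto separately in each election gives the upper bound for all $k$ at once.*

Thus coordinating the elections is asymptotically useless in the worst case, throughout the range $1\ll k\le 5N/6$. For two alternatives we obtain the complete picture.

**Result 3 (Theorem 4).** *With two alternatives per election, the best ratio tends to $5-2/\lceil (2k+2)/5\rceil$ when $k$ is fixed and $N\to\infty$. When $k\to\infty$ and $k/N\to\alpha$, it tends to*
$$\max\Big\{5-4\alpha,\ 3,\ \frac{\alpha(2\alpha+1)}{2\alpha^2-2\alpha+1}\Big\}.$$

Along the way, we lower the bound of [9] on the fairness ratio of Recursive Copeland from 7 to 5 (Theorem 5).

#### Distortion and Fairness with a Common Metric

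The separation survives when all alternatives lie in one space, as they do in [9].

**Result 4 (Theorems 6 and 7).** *With a common metric and an unknown weight on each election, the optimal fairness ratio over all $N$ is 5. With a common metric and no weights, it is at least $3+1/30$.*

### 1.2 Related Literature

Anshelevich, Bhardwaj and Postl [3] proved the lower bound of 3 on distortion and showed that Copeland achieves 5. Goel, Krishnaswamy and Munagala [10] introduced the fairness ratio, and bounded it by 5 for Copeland and by 3 for Randomized Dictatorship. Gkatzelis, Halpern and Shah [8] attained 3 deterministically for both measures. Plurality Veto [13] is a simple rule with the same guarantee. Munagala and Wang [15] gave a rule with distortion $2+\sqrt5$ and fairness ratio at least 5. Their gap concerns one rule, while ours concerns all deterministic rules.

The closest lower bound we know is due to Amanatidis, Anshelevich, Jerrett and Voudouris [1]. For a single election, they prove a tight bound of 5 for objectives defined by a partition of the agents that is *hidden* from the rule. With two alternatives, their bound drops to 3 once the partition is revealed. We use the same configuration on the line, but our objective is symmetric and fully known. Our main task is to show that a suitable group of losers arises however the rule decides.

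For upper bounds, the proof in [9] gives an additive gap of $2(1-k/N)$ when $k\le N/2$, and it applies to our model. Together with [8], it already yields Theorem 1 in that range. Our lower bound shows that this refined gap is unavoidable.

Fairness across decisions has also been studied with Hamming costs [2], reported utilities [6] and approval ballots [14]. Unequal issue weights appear in work on Anscombe's paradox [4], and unknown position weights in work on the total metric cost of a ranking [12]. To our knowledge, the fairness ratio of costs accumulated over several elections has not been studied.

## 2 Preliminaries

### 2.1 Social Choice Rules

Let $V$ be a set of $N$ agents. An *agenda* $\sigma$ is a finite list of $\ell$ elections with disjoint finite sets of alternatives $C_1,\dots,C_\ell$. Every agent strictly ranks each $C_i$. An election with two alternatives is a *referendum*. An *outcome* $S=(c_1,\dots,c_\ell)$ selects one alternative from each $C_i$, and a *rule* maps agendas to outcomes.

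We use two single-winner rules, through the following properties.

- **Plurality Veto** [13] returns an alternative $c$ for which there is a bijection $M:V\to V$ such that each $v$ weakly prefers $c$ to the first choice of $M(v)$. The existence of such a $c$ was first proved in [8].
- **Copeland** returns a vertex $c$ of largest out-degree in the majority tournament, with ties oriented arbitrarily. For each $t\ne c$, either $c$ beats $t$, or $c$ beats an alternative that beats $t$.

### 2.2 Metric Costs

Election $i$ has a metric $d_i$ on $V\cup C_i$, in which distinct points may be at distance zero. It is *consistent* if $d_i(v,c)\le d_i(v,c')$ whenever $v$ ranks $c$ above $c'$. The cost of $S$ to $v$ is $d(v,S)=\sum_i d_i(v,c_i)$.

**Lemma 1 ([10]).** *Nonnegative agent–alternative costs extend to a metric if and only if $d(v,c)\le d(v,c')+d(v',c')+d(v',c)$ for all $v,v',c,c'$.*

This *quadrilateral inequality* and consistency are both preserved by scaling, and by adding a nonnegative constant to all costs of one agent.

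### 2.3 Distortion and Fairness

For $y\in\mathbb R_{\ge0}^V$, write $y(A)=\sum_{v\in A}y_v$, and let $\phi_k(y)$ be the sum of the $k$ largest entries. For $\beta\ge0$,
$$\beta\,\phi_k(y)=\max\{\langle z,y\rangle : z\in[0,\beta]^V,\ z(V)\le\beta k\}.\tag{1}$$
Write $\phi_k(S,d)=\phi_k(d(\cdot,S))$. The *$k$-ratio* of $S$ is the least $\beta$ such that $\phi_k(S,d)\le\beta\,\phi_k(T,d)$ for all outcomes $T$ and all consistent metrics. The *distortion* is the $N$-ratio, and the *fairness ratio* is the largest $k$-ratio. For a rule, we take the supremum over agendas.

Let $R(k,N)$ be the best $k$-ratio of a rule for $N$ agents, where the rule may depend on $k$. Let $R_2(k,N)\le R(k,N)$ be the same quantity for agendas of referenda.

## 3 Separating Distortion and Fairness

We begin with the upper bound. Define
$$U(\alpha)=\begin{cases}5-2\alpha, & \alpha\le 5/6,\\[2pt] \dfrac{\alpha(4\alpha-1)}{3\alpha^2-3\alpha+1}=5-2\alpha+\dfrac{(1-\alpha)^2(6\alpha-5)}{3\alpha^2-3\alpha+1}, & \alpha\ge5/6.\end{cases}$$
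On $[5/6,1]$ the last fraction has numerator at most $1/243$ and denominator at least $7/12$, so it is below $0.01$.

**Theorem 1.** *Running Plurality Veto in each election gives $k$-ratio at most $U(k/N)$ for every $k$. In particular, its distortion is at most 3, and for $N\ge2$ its fairness ratio is at most $5-2/N$.*

Let $\Sigma_N$ be the agenda with one referendum for each of the $2^{N-1}$ unordered pairs $\{P,V\setminus P\}$, in which the two sides prefer different alternatives.

**Theorem 2.** *For $N\ge2$, every outcome of $\Sigma_N$ has fairness ratio at least $5-30/(N-1)$, even if each $d_i$ must be a line metric.*

To see why 5 appears, take a referendum that a small group $K$ loses. Place the losing alternative at 0, the winner at 2, and the winner's supporters at 1. Place $K$ at $-1/2$ and everyone else at 0. Suppose that we can average such referenda so that each agent outside $K$ wins half the time. Reversing every decision then costs each agent $1/2$, while the members of $K$ actually pay $5/2$.

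A rule can try to prevent this by favouring certain agents. By the minimax theorem, it must then give each group a weighting of the other agents under which every coalition that defeats the group is heavy. We let two groups play cut-and-choose with their weightings, and obtain a referendum that neither side can win.

The separation needs both determinism and separate ballots. The costs $d(v,S)$ satisfy the quadrilateral inequality, so rankings of entire outcomes would allow fairness ratio 3 [8]. One random dictator for all elections achieves 3 in expectation [10]. A fixed dictator $w$ has $1$-ratio at most 3, since $d(v,S)\le d(v,T)+2d(w,T)$.

Our main result matches Theorem 1 for each large $k\le 5N/6$ separately.

**Theorem 3.** *For every $\varepsilon>0$ there is a $k_0$ such that, for all $N\ge k\ge k_0$,*
$$R(k,N)\ \ge\ 5-\frac{2k}{N}-\varepsilon .$$
*Moreover, if $N\to\infty$ and $k/N\to1-1/m$ for an integer $m\ge6$, then $R(k,N)\to U(1-1/m)$.*

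The second statement shows that the small correction in $U$ cannot be dropped.

The proof uses Condorcet cycles of two lengths. In the short cycles, the losing group is on average no farther from the better alternative than the other agents are. In the long cycles it is farther. A mixture spreads the cost of the better outcome evenly. Concentration of measure shows that, whatever the rule does, nearly the same group loses in both families.

### 3.1 Exact Bounds for Referenda

Let $g(\alpha)=\max\{5-4\alpha,\ 3,\ \alpha(2\alpha+1)/(2\alpha^2-2\alpha+1)\}$. The three terms are largest on $[0,\frac12]$, $[\frac12,\frac34]$ and $[\frac34,1]$, respectively.

**Theorem 4.**

1. *Fix $k$ and let $h=\lceil(2k+2)/5\rceil$. Then $R_2(k,N)\to5-2/h$ as $N\to\infty$. Following the majority of a fixed panel of $2h-1$ agents attains this value.*
2. *If $k\to\infty$ and $k/N\to\alpha\in[0,1]$, then $R_2(k,N)\to g(\alpha)$. Following the majority of all agents gives $k$-ratio at most $g(k/N)$ for all $k$ and $N$.*

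As $k$ grows, the best ratio climbs through $3,4,4,4,\frac{13}{3},\dots$ towards 5. It then falls to 3 at $k=N/2$ and stays there until $3N/4$. Finally, it rises to about $3.08$ and returns to 3 at $k=N$.

### 3.2 New Bounds for Copeland

Copeland is not optimal for one election. Over many elections, by Theorem 2 and the next result, its fairness ratio is asymptotically optimal. The same argument covers Recursive Copeland [9], which selects a set from a single pool by repeatedly removing the Copeland winner. There, costs are additive in one metric, and the comparison is with all sets of the same size.

**Theorem 5.** *Running Copeland in each election gives fairness ratio at most 5. Recursive Copeland also has fairness ratio at most 5.*

This confirms the conjecture in [9] that the bound of 7 is not tight. The value 5 is already tight for one winner [3].

## 4 Distortion and Fairness with a Common Metric

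Separate metrics allow agents to be close on one issue and far apart on another. The value 5 does not depend on this freedom. It suffices that the rule does not know how much each election matters.

**Theorem 6.** *Restrict the costs to the form $d_i=\lambda_i d$, where $d$ is one consistent metric on $V\cup\bigcup_iC_i$ and the weights $\lambda_i\ge0$ are unknown. For every $\varepsilon>0$ there is an agenda on which every outcome has fairness ratio at least $5-\varepsilon$.*

Without weights, we have exactly the cost model for sets in [9], with the constraint that a set contains one alternative from each list. Distortion 3 is attainable by Theorem 1, but fairness ratio 3 is not.

**Theorem 7.** *Restrict all $d_i$ to come from one consistent metric, without weights. There is an agenda with four alternatives per election on which every outcome has fairness ratio greater than $3+1/30$.*

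## 5 Conclusion

Distortion guarantees survive the addition of costs across elections, and fairness guarantees do not. With separate metrics or unknown weights, the additive gap of 2 from [9] is exactly the gap between the best deterministic distortion and the best deterministic fairness ratio.

Several quantities remain undetermined. For an unweighted common metric, we only place the optimum between $3+1/30$ and 5. With more than two alternatives, we do not know the exact limit of $R(k,N)$ for every fixed $k$, or for every $k/N>5/6$. Finally, the agendas in Theorems 2 and 3 have exponentially many elections in $N$, and we do not know how few suffice.

## References

1. G. Amanatidis, E. Anshelevich, C. Jerrett, A. A. Voudouris. Metric distortion under group-fair objectives. arXiv:2404.14180, 2024.
2. G. Amanatidis, N. Barrot, J. Lang, E. Markakis, B. Ries. Multiple referenda and multiwinner elections using Hamming distances: complexity and manipulability. AAMAS, 2015.
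3. E. Anshelevich, O. Bhardwaj, J. Postl. Approximating optimal social choice under metric preferences. AAAI, 2015.
4. C. Baharav, A. Constantinescu, R. Wattenhofer. Condorcet winners and Anscombe's paradox under weighted binary voting. arXiv:2502.14639, 2025.
5. M. Charikar, P. Ramakrishnan. Metric distortion bounds for randomized social choice. SODA, 2022.
6. V. Conitzer, R. Freeman, N. Shah. Fair public decision making. EC, 2017.
7. B. Efron, C. Stein. The jackknife estimate of variance. Annals of Statistics, 1981.
8. V. Gkatzelis, D. Halpern, N. Shah. Resolving the optimal metric distortion conjecture. FOCS, 2020.
9. A. Goel, R. Hulett, A. K. Krishnaswamy. Relating metric distortion and fairness of social choice rules. arXiv:1810.01092, 2018.
10. A. Goel, A. K. Krishnaswamy, K. Munagala. Metric distortion of social choice rules: lower bounds and fairness properties. EC, 2017.
11. T. P. Hill. Partitioning general probability measures. Annals of Probability, 1987.
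12. F. E. Kizilkaya, A. Aggarwal, E. Micha. Metric distortion of social welfare functions. arXiv:2608.21790, 2026.
13. F. E. Kizilkaya, D. Kempe. Plurality Veto: a simple voting rule achieving optimal metric distortion. IJCAI, 2022.
14. M. Lackner. Perpetual voting: fairness in long-term decision making. AAAI, 2020.
15. K. Munagala, K. Wang. Improved metric distortion for deterministic social choice rules. EC, 2019.

## Appendix A: All Proofs

Throughout, $\gamma=1-\alpha$.

### A.1 Upper bounds

In this subsection $\alpha=k/N$. Within one election, $c$ is the winner, $t$ is any alternative, $y_v=d(v,t)$ and $x=d(c,t)$. An agent who prefers $c$ to $t$ has $y_v\ge x/2$.

Call a nonnegative pair $(A,B)$ *valid* for a single-winner rule if, in every election and for every $t$ and every set $K$ of $k$ agents,
$$\sum_{v\in K}d(v,c)\le A\,y(K)+B\,y(V\setminus K).$$
Convex combinations of valid pairs are valid. The inequality is linear, so it can be summed over elections. By (1), a valid pair bounds the $k$-ratio on every agenda by
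$$\max\{A,\ B,\ A+B\gamma/\alpha\}.\tag{2}$$

**Proof of Theorem 1.** Let $e_v=d(v,c)-y_v$, and let $a$ be the first choice of $M(v)$. Then
$$d(v,c)\le d(v,a)\le y_v+y_{M(v)}+d(M(v),a)\le y_v+2y_{M(v)}.$$
Hence $e(K)\le2y(M(K))\le 2y(V)$, so $(3,2)$ is valid.

For all $v$ and $w$ we also have $e_v\le x\le y_w+d(w,c)\le2y_w+2y_{M(w)}$. Therefore
$$N e(K)=k\,e(K)+\sum_{w\notin K}e(K)\le 2k\,y(M(K))+2k\sum_{w\notin K}(y_w+y_{M(w)})=2k\,y(V)+2k\,y(V\setminus K).$$
So $(1+2\alpha,4\alpha)$ is valid. For $\alpha\le5/6$, this pair makes (2) equal to $5-2\alpha$.

For $\alpha\ge5/6$, let $\beta=U(\alpha)$. Then $2\le\beta\le4\alpha$, where the second inequality is equivalent to $(6\alpha-5)(2\alpha-1)\ge0$. Take the convex combination of the two pairs that has $B=\beta$. Both pairs satisfy $(2\alpha-1)A+\gamma B=4\alpha-1$, which gives $A=\beta(2\alpha-1)/\alpha$. Then (2) equals $\beta$. ∎

**Proof of the upper bounds in Theorem 4.** *Part 1.* Let $Q$ be the panel. We claim that in each referendum
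$$\sum_{v\in K}d(v,c)\le y(K\setminus Q)+\frac{2k}{h}\,y(Q).$$
Since $2k/h\ge1$, this is clear if $c=t$. Otherwise, let $P\subseteq Q$ consist of $h$ supporters of $c$, and let $i=|K\cap P|$. The left side is at most $y(K)+(k-i)x$, while
$$\frac{2k}{h}y(Q)-y(K\cap Q)\ge\sum_{w\in P}\Big(\frac{2k}{h}-\mathbf 1_K(w)\Big)\frac x2=\frac{(2k-i)x}{2}\ge(k-i)x.$$
This proves the claim. Its coefficients are at most $2k/h\le5-2/h$, and they sum to at most $k+(2h-1)2k/h=(5-2/h)k$. Sum over the referenda and apply (1).

*Part 2.* Suppose $c\ne t$, and let $\lambda N$ members of $K$ prefer $t$, so that $\lambda\le\min(\alpha,\frac12)$. Then
$$\sum_{v\in K}d(v,c)\le y(K)+\lambda Nx,\qquad y(K)\ge(\alpha-\lambda)\frac{Nx}2,\qquad y(V\setminus K)\ge\Big(\frac12-\alpha+\lambda\Big)\frac{Nx}2 .$$
So a pair with $A\ge1$ is valid if $2\lambda\le(A-1)(\alpha-\lambda)+B(\frac12-\alpha+\lambda)$ for all such $\lambda$. This condition holds for

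- $(3,2)$, where the right side is 1;
- $(1,4\alpha)$ when $\alpha\le\frac12$, with slack $2(1-2\alpha)(\alpha-\lambda)$;
- $(4\alpha-1,4\alpha)$ when $\alpha\ge\frac12$, with equality.

Now (2) gives $5-4\alpha$ for $\alpha\le\frac12$, and 3 for $\frac12\le\alpha\le\frac34$.

For $\alpha\ge\frac34$, let $\beta=g(\alpha)$, which lies in $[2,4\alpha]$. Combine the first and third pairs so that $B=\beta$. Both satisfy $(2\alpha-1)A+2\gamma B=2\alpha+1$, so $A=\beta(2\alpha-1)/\alpha$ and (2) equals $\beta$. ∎

**Proof of Theorem 5.** We show that $x\le4y(V)/N$, by a case analysis in the style of [3]. This is immediate if $c=t$ or $c$ beats $t$. Otherwise $c$ beats some $b$ that beats $t$. Let $x'=d(b,t)$. Agents who prefer $b$ to $t$ have $y_v\ge x'/2$, which settles the case $x'\ge x$.

Suppose $x'<x$. An agent who prefers $c$ to $b$ has $x\le y_v+d(v,b)\le2y_v+x'$. An agent with both preferences prefers $c$ to $t$, so has $y_v\ge x/2$. In all cases,
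$$y_v\ge\frac{x'}2\,\mathbf 1[b\succ_v t]+\frac{x-x'}2\,\mathbf 1[c\succ_v b].$$
Summing over $v$ gives $y(V)\ge Nx/4$.

Adding over elections, $d(v,S)\le d(v,T)+\frac4N\phi_N(T,d)$ for every $v$. Since $\phi_N/N\le\phi_k/k$, the $k$-ratio is at most 5.

For Recursive Copeland, pair each element of $S\cap T$ with itself, and pair $S\setminus T$ with $T\setminus S$ arbitrarily. Elements of $T\setminus S$ were available in every round, so the same bound applies to each pair. ∎

### A.2 Lower bounds by cut-and-choose

Fix an outcome $S$ of $\Sigma_N$. Call $P\subseteq V$ *winning* if $S$ sides with $P$ in the referendum $\{P,V\setminus P\}$. Exactly one of $P$ and $V\setminus P$ is winning.

**Lemma 2.** *Suppose $S$ has $k$-ratio at most $\beta$ over line metrics. For every set $K$ of $k$ agents there are weights $\omega^K:V\to[0,\beta/(2k)]$, of total at most $W=(\beta-1)/2$, such that $\omega^K(P)\ge1$ for every winning $P$ disjoint from $K$.*

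*Proof.* Let $(\mu,(\lambda_P))$ be a probability vector, where $P$ ranges over the winning sets disjoint from $K$. In the referendum won by such a $P$, place the winner at $2\lambda_P$, the agents of $P$ at $\lambda_P$, and everything else at 0. In the other referenda, place everything at 0. Finally, in one referendum, move $K$ to $-\mu$. These metrics are consistent.

The opposite outcome has cost vector $y=\mu\mathbf 1_K+\sum_P\lambda_P\mathbf 1_P$. Each member of $K$ pays $\mu+2\sum_P\lambda_P$ for $S$. With $z$ ranging over the polytope in (1), we get
$$\max_z\Big[\mu\,(z(K)-k)+\sum_P\lambda_P\,(z(P)-2k)\Big]\ge0 .$$
By the minimax theorem, a single $z$ satisfies $z(K)\ge k$ and $z(P)\ge2k$ for all these $P$. Let $\omega^K$ be $z/(2k)$ outside $K$ and zero on $K$. ∎

For two sets $K,K'$ to which the lemma applies, it follows that
$$\text{no partition } V=P\cup P' \text{ has } K\subseteq P,\ K'\subseteq P',\ \omega^K(P')<1 \text{ and } \omega^{K'}(P)<1.\tag{3}$$

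**Proof of Theorem 2.** Let $\delta=5/(N-1)$, and suppose the fairness ratio is $\beta<5-6\delta$. Then $W/2+3\delta/2<1$. Write $\omega^v$ for $\omega^{\{v\}}$. By averaging, some $v\ne v'$ satisfy
$$\omega^v(v')+\omega^{v'}(v)\le 2W/(N-1)\le\delta.$$

We first show that $\omega^v$ can be split almost evenly. Let $k=\lfloor N/2\rfloor$, and let $K$ consist of the $k$ agents other than $v$ with least $\omega^v$-weight. Each has $\omega^v$-weight at most $W/(N-k)\le\delta$.

Every entry of $\omega^K$ is at most $5/(2k)\le\delta$. So $V\setminus(K\cup\{v\})$ splits greedily into sets $A,B$, each of $\omega^K$-weight at most $W/2+\delta/2$. Name them so that $\omega^v(A)\le\omega^v(B)$. Since $\omega^K(B\cup\{v\})<1$, (3) gives $\omega^v(A\cup K)\ge1$. Thus
$$\omega^v(A)\le\tfrac12\omega^v(V)<\omega^v(A\cup K).$$
Adding the members of $K$ to $A$ one at a time, we reach a set whose $\omega^v$-weight is within $\delta/2$ of half the total.

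Delete $v$ and $v'$ from this set and its complement. We obtain a partition $A',B'$ of $V\setminus\{v,v'\}$ with both $\omega^v$-weights at most $W/2+\delta/2$. Name the parts so that $\omega^{v'}(B')\le W/2$. Then $\omega^v(A'\cup\{v'\})<1$ and $\omega^{v'}(B'\cup\{v\})<1$, contradicting (3). ∎

**Lemma 3.** *Let $N\ge6k$, $h=\lceil(2k+2)/5\rceil$ and $\eta=4/(\lfloor N/k\rfloor-1)$. Then $R_2(k,N)\ge(1-\eta)(5-2/h)$.*

*Proof.* Suppose an outcome of $\Sigma_N$ has a smaller $k$-ratio $\beta$. By averaging over $\lfloor N/k\rfloor$ disjoint $k$-sets, two of them satisfy $\omega^K(K')+\omega^{K'}(K)\le\eta$.

The weights $\omega=\omega^K/(1-\eta)$ have total less than $2-1/h$, and each is less than $(5-2/h)/(2k)$. We claim that $V\setminus(K\cup K')$ splits into two sets of $\omega$-weight less than 1. This is a variant of a partition bound of Hill [11].

The claim is trivial if $h=1$. If $h\ge2$, then $2k\ge5h-6\ge(5-2/h)(h-1)$, so each weight is less than $1/(h-1)$. Sort the weights in decreasing order, and take the longest prefix of weight less than 1. Suppose the remainder has weight at least 1. Then the prefix has at least $h-1$ elements and weight less than $1-1/h$. By maximality, the next element weighs more than $1/h$, and hence so does each element of the prefix. This is a contradiction, and the claim follows.

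Name the two sets $A,B$ so that $\omega^{K'}(B)\le W/2<1-\eta$. Then $\omega^K(K'\cup A)<1$ and $\omega^{K'}(K\cup B)<1$, contradicting (3). ∎

### A.3 Lower bounds from cycles

A *cyclic election* has alternatives $\mathbb Z_m$ and is specified by a type vector $\tau\in\mathbb Z_m^V$. An agent of type $i$ ranks $i\succ i+1\succ\dots\succ i-1$.

Fix $\alpha\in(0,1)$. A *template* consists of

- an integer $m\ge2$;
- consistent costs $b(i,a)$, for types $i$ and alternatives $a$, satisfying the quadrilateral inequality;
- marking probabilities $p:\mathbb Z_m\to[0,1]$ with average $\alpha$.

Put $y(i)=b(i,m-1)$ and $D(i)=b(i,0)$. Draw a uniform type $i$ and mark it with probability $p(i)$. The *summary* of the template is $(u,w,e)$, where
$$u=\mathbb E[y\mid\text{marked}],\qquad w=\mathbb E[y\mid\text{unmarked}],\qquad e=\mathbb E[D-y\mid\text{marked}].$$

**Lemma 4.** *Let $(u,w,e)$ be a convex combination of the summaries of at most two templates, with $w>0$, and let $s\ge0$. If $N\to\infty$ and $k/N\to\alpha$, there are agendas on which every outcome has $k$-ratio at least*
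$$\frac{\alpha(u+s+e)}{\alpha(u+s)+\min(\alpha,\gamma)\,(w-u-s)^+}-o(1).\tag{4}$$
*The agendas consist of cyclic elections of the templates' sizes. If $s=0$, each witnessing metric is a nonnegative multiple of a template's costs, after a cyclic renaming of the alternatives.*

*Proof.* Implicit constants depend only on the templates and $s$.

*The agenda.* Consider one template. Adding a constant to all types splits $\mathbb Z_m^V$ into orbits of size $m$. Put one election from each orbit on the agenda. Given an outcome $S$, rename the alternatives of each election cyclically so that its winner is 0. This moves its type vector within its orbit. The agenda thus becomes a set $E\subseteq\mathbb Z_m^V$ of density exactly $1/m$. Let $T$ choose $m-1$ in every election.

*Good groups.* Draw $\tau$ uniformly from $\mathbb Z_m^V$, and mark each $v$ independently with probability $p(\tau_v)$. Let $K$ be the marked set. It contains each agent independently with probability $\alpha$, whichever template is used. Call $K$ *good* if
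$$\Pr[\tau\in E\mid K]\ge\frac1{2m}\quad\text{and}\quad\big||K|-\alpha N\big|\le N^{2/3}.$$
The conditional probability has mean $1/m$, so the first condition holds with probability at least $1/(2m)$. For large $N$, the set $K$ is therefore good with probability at least $1/(3m)$.

*The metrics.* Fix a good $K$. Give election $\tau\in E$ the costs $b(\tau_v,a)$, scaled by $\Pr[\tau\mid K,E]$. Then
$$d(v,T)=\mathbb E[y(\tau_v)\mid K,E],\qquad d(v,S)=\mathbb E[D(\tau_v)\mid K,E].$$
For $f\in\{y,D\}$, let $Z_v=f(\tau_v)-\mathbb E[f(\tau_v)\mid K]$. Given $K$, these variables are independent, bounded and centered. With $\epsilon_v$ the sign of $\mathbb E[Z_v\mid K,E]$, Cauchy–Schwarz gives
$$\sum_v\big|\mathbb E[Z_v\mid K,E]\big|=\mathbb E\Big[\sum_v\epsilon_vZ_v\,\Big|\,K,E\Big]\le\sqrt{\frac{\sum_v\mathbb E[Z_v^2\mid K]}{\Pr[E\mid K]}}=O(\sqrt N).$$
Hence, for this template's summary and up to $\ell_1$-error $O(\sqrt N)$,
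$$d(\cdot,T)=u \text{ on } K,\qquad d(\cdot,T)=w \text{ off } K,\qquad d(\cdot,S)=u+e \text{ on } K.\tag{5}$$

*Two templates.* Concatenate the two agendas. Both families of good sets have probability at least a constant $q>0$, under the same product distribution. Let $\Delta(K)$ be the Hamming distance from $K$ to the second family. Changing one agent's membership changes $\Delta$ by at most 1, so $\operatorname{Var}\Delta\le N$ by the Efron–Stein inequality [7].

Since $\Pr[\Delta=0]\ge q$, we have $\mathbb E\Delta\le\sqrt{N/q}$. So some $K$ in the first family is within distance $\mathbb E\Delta/q=O(\sqrt N)$ of some $K'$ in the second. Use the metrics for $K$ and $K'$ on the two agendas, scaled by the coefficients of the convex combination. Then (5) holds for the combined summary, again with error $O(\sqrt N)$.

*The ratio.* In one election, add $s$ to all costs of the members of $K$. We have $|K|=k+o(N)$, and $\phi_k$ is 1-Lipschitz in $\ell_1$. So $\phi_k(S,d)/N$ is at least the numerator of (4) minus $o(1)$, and $\phi_k(T,d)/N$ tends to its denominator. ∎

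Our main templates use instances of the *biased metrics* of Charikar and Ramakrishnan [5]. For $1\le j\le m-1$, define
$$x_a=\begin{cases}4,&a<j,\\2,&j\le a<m-1,\\0,&a=m-1,\end{cases}\qquad y(i)=\begin{cases}2,&i<j,\\1,&i\ge j\text{ and }j<m-1,\\0,&i=j=m-1,\end{cases}$$
and let $b_{m,j}(i,a)=y(i)+\min\{x_{a'}:a\succeq_i a'\}$.

These costs are consistent. Between any position in the ranking of type $i$ and any later one, $x$ drops by at most $2y(i)$. Hence, writing $b=b_{m,j}$,
$$\max\{y(i),\,x_a-y(i)\}\le b(i,a)\le y(i)+x_a.$$
The quadrilateral inequality follows:
$$b(i,a)\le y(i)+y(i')+(x_a-y(i'))\le b(i,a')+b(i',a')+b(i',a).$$
Also $b(i,m-1)=y(i)$, $D(0)=y(0)$, and $D(i)=y(i)+4$ for $1\le i\le j$.

**Proof of Theorem 3.** By passing to subsequences, it suffices to show that $\liminf R(k,N)\ge5-2\alpha$ whenever $k\to\infty$ and $k/N\to\alpha$.

For $\alpha=0$, use Lemma 3. For $\alpha=1$, take one referendum split as evenly as possible. Place the winner at 2, its supporters at 1 and everything else at 0. The ratio tends to 3.

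For $0<\alpha<1$ we use two templates, both with $e=4$.

*The short cycle.* Choose $m\ge2$ with $1/m\le\gamma\le1/(m-1)$. Use $b_{m,m-1}$, with $p(0)=0$, $p(m-1)=2-m\gamma$, and $p(i)=1$ otherwise. Then
$$u=\frac{2(m-2)}{m\alpha},\qquad w=\frac2{m\gamma}.$$
We have $\alpha u+2\gamma w=2$, and $u\le w$ because $\gamma\le1/(m-1)$.

*The long cycle.* For large $L$, let $j=\lceil\alpha L\rceil<L-1$. Use $b_{L,j}$, marking each of the types $1,\dots,j$ with probability $\alpha L/j$ and no others. Then $u=2-1/j$ and $\alpha u+\gamma w=1+j/L$. As $L\to\infty$, we get $u\to2$ and $w\to1$. So $\alpha u+2\gamma w\to2$, and $u>w$ for large $L$.

Some convex combination of the two summaries has $u=w$. As $L\to\infty$, this common value tends to $2/(\alpha+2\gamma)=2/(2-\alpha)$. For each fixed large $L$, Lemma 4 with $s=0$ gives $\liminf R(k,N)\ge 1+4/u$. Letting $L\to\infty$ gives $5-2\alpha$.

Finally, suppose $\gamma=1/m$ with $m\ge6$. The short cycle alone has $u=2(2\alpha-1)/\alpha$ and $w=2$. With $s=0$, the fraction in (4) is
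$$\frac{8\alpha-2}{2(2\alpha-1)+2\gamma^2/\alpha}=U(\alpha),$$
which matches Theorem 1. ∎

**Proof of the lower bounds in Theorem 4.** Part 1 follows from Lemma 3. In Part 2, the cases $\alpha\in\{0,1\}$ were just proved using only referenda. For $0<\alpha<1$, apply Lemma 4 to $b_{2,1}$, which has $y=(2,0)$ and $D=(2,4)$, with the following choices.

| Range | $(p(0),p(1))$ | $(u,w,e)$ | $s$ | Fraction in (4) |
|---|---|---|---|---|
| $\alpha\le\frac12$ | $(0,2\alpha)$ | $(0,\frac1\gamma,4)$ | $\frac1\gamma$ | $5-4\alpha$ |
| all $\alpha$ | $(\alpha,\alpha)$ | $(1,1,2)$ | $0$ | $3$ |
| $\alpha\ge\frac12$ | $(2\alpha-1,1)$ | $(\frac{2\alpha-1}\alpha,2,\frac2\alpha)$ | $0$ | $\frac{\alpha(2\alpha+1)}{2\alpha^2-2\alpha+1}$ |

Together these give $g(\alpha)$. ∎

### A.4 A common metric

Both proofs use costs in $\{1,3,5\}$, as does a construction in [10]. Such costs satisfy the quadrilateral inequality provided that no alternative costs 5 to one agent and 1 to another. Indeed, the right side is always at least 3, and it is at least $1+1+3$ when the left side is 5.

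**Proof of Theorem 6.** Fix $m\ge3$. Let $b(0,a)=3$ for all $a$. For $i\ge1$, let $b(i,a)=1$ if $a\ge i$ and $b(i,a)=3$ otherwise, except that $b(1,0)=5$. These costs are consistent, and alternative 0 never costs 1. So copies of them, in any number of elections, form a single metric.

Mark exactly type 1. Then $\alpha=1/m$ and $(u,w,e)=(1,\frac{m+1}{m-1},4)$. Lemma 4 with $s=0$ only scales the elections, and it gives the ratio $5\frac{m-1}{m+1}-o(1)$. Take $m$, and then $N$, large. ∎

**Proof of Theorem 7.** Let $\ell$ be a large multiple of 72, and arrange $\ell$ elections in 8 equal rows. Each election has alternatives $0,1,2,*$. Every agent ranks $0,1,2$ cyclically, according to her type in that election. Measured in units of $3^\ell$ agents, the electorate consists of

- a group $H$ of size 1, with type 1 in every election;
- for each row $j$ and each $a\in\{1,2\}$, a group $G_{j,a}$ of size $\ell^a$, with type $a+1 \pmod 3$ throughout row $j$;
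- a group $B$ of size $\ell^4$.

Within each group, all combinations of the unprescribed types occur equally often. Members of $B$ rank $*$ last, and all other agents rank it first.

Suppose the outcome $S$ contains some $*$. Place $B$ and all numbered alternatives at 0, and everything else at 1. Then $S$ has total cost at least $\ell^4$ units, while an outcome without $*$ costs $O(\ell^3)$ units. So we may assume that $S$ contains no $*$.

We now choose a set $I$ of $\theta\ell$ elections with a common winner $a$, a group $K$ that has type $a+1$ throughout $I$, and a number $\lambda$.

1. Suppose some row $j$ has at least $\ell/18$ elections won by the same $a\in\{1,2\}$. Let $I$ consist of $\ell/18$ of them, and let $K=G_{j,a}$, $\theta=1/18$ and $\lambda=1/54$.
2. Otherwise, every row has at least $\ell/8-\ell/9=\ell/72$ elections won by $a=0$. Let $I$ consist of $\ell/72$ such elections from each row, and let $K=H$, $\theta=1/9$ and $\lambda=5/108$.

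We claim that all but $o(|K|)$ agents have type $a$ in at most $\lambda\ell+\ell^{2/3}$ elections of $I$.

In the first case, only one group has prescribed type $a$ in row $j$, and its size is $|K|/\ell$. In every other group, the mean count is at most $|I|/3=\lambda\ell$. In the second case, each group has prescribed type 0 in at most one row. Its mean count is therefore at most $\frac{\ell}{72}+\frac13\cdot\frac{7\ell}{72}=\lambda\ell$. By Hoeffding's inequality, the fraction of a group exceeding its mean by $\ell^{2/3}$ is at most $\exp(-2\ell^{1/3})=o(\ell^{-4})$. This proves the claim.

In an election of $I$, assign costs as follows.

| Agent | $a$ | $a+1$ | $a+2$ |
|---|---|---|---|
| type $a$ | 3 | 3 | 3 |
| type $a+1$, in $K$ | 5 | 1 | 1 |
| type $a+1$, not in $K$ | 3 | 1 | 1 |
| type $a+2$ | 3 | 3 | 1 |

In these elections, $*$ costs 3 to members of $B$ and 1 to everyone else. Outside $I$, the numbered alternatives cost 3 to members of $K$, and all other costs are 1. These costs are consistent and form one metric. Finally, add $2\lambda$ to every cost of every member of $K$.

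Let $T$ choose $a+2$ in $I$ and $*$ elsewhere. A member of $K$ pays $(3+2\theta+2\lambda)\ell$ for $S$ and $(1+2\lambda)\ell$ for $T$. Every other agent pays at most $3\ell$ for $T$, and by the claim all but $o(|K|)$ of them pay at most $(1+2\lambda+o(1))\ell$. For $k=|K|$, the ratio is therefore at least
$$\frac{3+2\theta+2\lambda}{1+2\lambda}-o(1).$$
The fraction equals $85/28$ in the first case and $179/59$ in the second. Both exceed $3+1/30$. ∎
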